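# Relaxing the Tolerance in Proximal Perturbation Methods: Sharp Exponents for Monotone Equations in Even Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal perturbation strategy of Billups solves its $k$th subproblem to a tolerance proportional to $\eta_k/(1+\|x^k\|)$, where $\eta_k$ may tend to zero arbitrarily slowly. We ask how far the denominator can be relaxed to $(1+\|x^k\|)^\alpha$ while still guaranteeing that a subsequence of the residuals tends to zero. Under the original pseudo-monotonicity assumption, no $\alpha<1$ suffices, even in the plane. For solvable continuous monotone equations, the answer depends on the dimension $n$, and we determine the critical exponent for every even $n$. It is $0$ for $n=2$, it is $1/2$ for $n=4$, and it is $(m-1)^{1-1/m}/m$ for $n=2m+2\ge6$. As $n\to\infty$, it is $1-(2+o(1))(\ln n)/n$. Thus, for monotone equations, the original exponent can be improved in each fixed dimension, but not in all dimensions at once.

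## 1 Introduction

Many complementarity solvers work with an equation $H(x)=0$, where $H:\mathbb R^n\to\mathbb R^n$, and measure progress by $\theta(x):=\frac12\|H(x)\|^2$. When such a solver stalls, the strategy of Billups (1996) searches for a better point by approximately solving a succession of equations $H^{\lambda_k,x^k}(x)=0$, where
$$H^{\lambda,\bar x}(x):=H(x)+\lambda(x-\bar x).$$

An unusual feature of this strategy is its stopping rule, which is the case $\alpha=1$ of
$$\left\|H^{\lambda_k,x^k}(x^{k+1})\right\|\le\frac{\lambda_k\eta_k}{(1+\|x^k\|)^\alpha},\qquad \eta_k\to0. \tag{1}$$
The classical analysis of the proximal point algorithm (Rockafellar 1976) requires summable errors. Rule (1) instead demands more accuracy when the iterates are large. Proposition 5.1 of Billups (1996) shows that, with $\alpha=1$ and $\{\lambda_k\}$ bounded, it forces $\liminf\theta(x^k)=0$ whenever $H$ is Lipschitz and pseudo-monotone at a solution.

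This paper determines how much of the denominator is needed. Under pseudo-monotonicity, a short example shows that the exponent cannot be lowered. The monotone case is more delicate, because the behavior of a monotone function at one distance from the origin restricts its behavior at other distances. These restrictions weaken as the dimension grows, and they produce a critical exponent that depends on $n$.

Several other results on nonsummable errors are available. Zaslavski (2011) obtains approximate solutions of monotone inclusions in $\mathbb R^n$ when all errors are sufficiently small. Le, Mordukhovich & Théra (2026) treat bounded errors by adding a Tikhonov term. Brito, Lara & Yuan (2026) allow certain nonsummable errors under strong star monotonicity. On the negative side, Pustylnik, Reich & Zaslavski (2008) show that nonsummable errors can destroy the convergence of nonexpansive orbits to compact sets. Our examples are assembled from planar rotations, which also give the worst case of the exact algorithm (Gu & Yang 2020). To our knowledge, earlier work gives neither a sufficient exponent below one in (1) for general monotone equations in $\mathbb R^n$, nor a positive lower bound on that exponent.

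Section 2 contains definitions and a normalization. Section 3 states the main theorem and treats the plane. Section 4 constructs the monotone counterexamples, and Section 5 proves that they are optimal. Section 6 lists the cases left open.

As for notation, iteration numbers are superscripts on vectors and subscripts on scalars. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on the iteration or scale under discussion. We write $a\asymp b$ if $cb\le a\le Cb$. In Sections 3 and 4, we identify $\mathbb R^2$ with $\mathbb C$ and keep the real inner product. In Section 5, the inner product on $\mathbb C^n$ is Hermitian and linear in its first argument.

## 2 Background

A set of pairs in $\mathbb R^n\times\mathbb R^n$ is *monotone* if $\langle y-y',v-v'\rangle\ge0$ for any two of its members $(y,v)$ and $(y',v')$. A function is monotone if its graph is. It is *firmly nonexpansive* if it equals $(I-U)/2$ for a nonexpansive map $U$, in which case it is monotone and has Lipschitz constant one. A function $H$ is *pseudo-monotone at a solution* $x^*$ if $H(x^*)=0$ and $\langle H(x),x-x^*\rangle\ge0$ for all $x$.

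**Definition 2.1** *A sequence $\{x^k\}$ is* $\alpha$-admissible *for $H$ if (1) holds for some bounded positive sequence $\{\lambda_k\}$ and some positive sequence $\eta_k\to0$.*

**Definition 2.2** *An exponent $\alpha\ge0$ is* safe *in $\mathbb R^n$ if $\liminf\theta(x^k)=0$ for every continuous monotone $H:\mathbb R^n\to\mathbb R^n$ that has a zero, and every $\alpha$-admissible sequence. The* critical exponent *$\alpha_n$ is the infimum of the safe exponents.*

Any exponent larger than a safe one is safe. Also $\alpha_n\le\alpha_{n+1}$, since a counterexample can be padded with a zero coordinate.

**Lemma 2.3** *If $\alpha$ is not safe in $\mathbb R^n$, then there are a continuous monotone $H$ with $H(0)=0$ and sequences satisfying $u^k=H(x^k)$, $e^k\to0$ and*
$$x^k+e^k=x^{k+1}+\gamma_ku^{k+1},\qquad \gamma_k\ge1,\qquad \|u^k\|\ge1,\qquad \|e^k\|\le(1+\|x^k\|)^{-\alpha}. \tag{2}$$

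**Proof** Take a counterexample with zero $x^*$, with $\lambda_k\le\bar\lambda$, and with $\|H(x^k)\|\ge\epsilon>0$ for large $k$. Replace each point $x$ by $\bar\lambda(x-x^*)/\epsilon$ and each function value $u$ by $u/\epsilon$. Set $\gamma_k=\bar\lambda/\lambda_k$. In the new variables, (1) gives $\|e^k\|=o((1+\|x^k\|)^{-\alpha})$. Now discard finitely many terms. □

For any point $z$, (2) gives
$$\|x^k+e^k-z\|^2=\|x^{k+1}-z\|^2+2\gamma_k\langle x^{k+1}-z,u^{k+1}\rangle+\gamma_k^2\|u^{k+1}\|^2. \tag{3}$$
The inner product is nonnegative if $H(z)=0$. Taking $z=0$, we obtain $\|x^{k+1}\|\le\|x^k\|+\|e^k\|$. We also see that $\{x^k\}$ is unbounded, since otherwise $\|x^k\|^2$ would eventually drop by at least $1/2$ at every step.

## 3 The Critical Exponent

For integers $m\ge1$, define
$$a_m:=\Big(\min_{q\ge1}\,(q+q^{1-m})\Big)^{-1}.$$
Elementary calculus gives $a_1=1/2$ and $a_m=(m-1)^{1-1/m}/m$ for $m\ge2$. In particular, $1/2\le a_m<1$.

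**Theorem 3.1** *The exponent $0$ is safe in $\mathbb R^2$. For every $m\ge1$, we have $\alpha_{2m+2}=a_m$. More precisely:*

1. *If $0\le\alpha<a_m$, there are a firmly nonexpansive $H$ on $\mathbb R^{2m+2}$ with $H(0)=0$ and an $\alpha$-admissible sequence, with $\lambda_k\equiv1$, such that $\|H(x^k)\|\ge1$ for all $k$.*
2. *Every $\alpha>a_m$ is safe in $\mathbb R^{2m+2}$.*

Since $\alpha_n$ is nondecreasing and $-\ln a_m\sim(\ln m)/m$, we obtain the following consequence.

**Corollary 3.2** *We have $\alpha_4=\alpha_5=\alpha_6=1/2$ and $\alpha_n<1$ for all $n$. Moreover, $1-\alpha_n\sim2(\ln n)/n$ as $n\to\infty$.*

Table 1: Critical exponents for monotone equations, to three decimals

| $n$ | 2 | 4 | 6 | 8 | 10 | 20 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_n$ | 0 | .500 | .500 | .529 | .570 | .706 | .905 | .986 |

No such relaxation is possible under the weaker hypothesis of Billups (1996).

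**Proposition 3.3** *There are a Lipschitz function $H$ on $\mathbb R^2$, pseudo-monotone at its unique zero, and a sequence with $\|H(x^k)\|\equiv1$ that is $\alpha$-admissible for every $\alpha\in[0,1)$.*

**Proof** Let $H(x)=ix/\max(1,|x|)$, so that $\langle H(x),x\rangle=0$. Start at $x^0=1$. Choose $x^{k+1}$ of modulus $\sqrt{k+2}$ so that $x^{k+1}+H(x^{k+1})$ is a positive multiple of $x^k$. Then $|H^{1,x^k}(x^{k+1})|=\sqrt{k+3}-\sqrt{k+1}\le1/|x^k|$, and $|x^k|\to\infty$. □

In this example the iterates circle at roughly unit speed with an ever longer period. Monotonicity excludes such behavior in the plane.

**Proposition 3.4** *The exponent $0$ is safe in $\mathbb R^2$.*

**Proof** Suppose not, and apply Lemma 2.3. The zero set $Z$ of $H$ is closed and convex. Let $p^k$ be the projection of $x^k$ onto $Z$, and put $\rho_k=\|x^k-p^k\|$ and $v^k=(x^k-p^k)/\rho_k$. By (3),
$$\rho_k^2+\|u^k\|^2\le(\rho_{k-1}+\|e^{k-1}\|)^2,$$
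so $\{\rho_k\}$ is unbounded. Consider only indices at which $\rho_k$ exceeds all its earlier values. Along them, $\rho_k\to\infty$ and $u^k=o(\rho_k)$.

The convex function $\operatorname{dist}(\cdot,Z)$ has gradient $v^k$ at $x^k$. Hence
$$\rho_k+\gamma_{k-1}\langle u^k,v^k\rangle\le\operatorname{dist}(x^{k-1}+e^{k-1},Z)\le\rho_k+\|e^{k-1}\|.$$
Thus $0\le\langle u^k,v^k\rangle\to0$. On a subsequence, $v^k\to v$ and $u^k/\|u^k\|\to\hat u$, with $\hat u\perp v$.

We claim that, on a further subsequence, both $p^k$ and $\langle u^k,p^k\rangle$ are $o(\rho_k)$. This is clear if $\{p^k\}$ is bounded. Otherwise, assume that $\|p^k\|\to\infty$ and $p^k/\|p^k\|\to d$. Then $td\in Z$ for all $t\ge0$. The projection inequality $\langle v^k,td-p^k\rangle\le0$, used with $t=0$ and with $t\to\infty$, gives $d\perp v$. Monotonicity against the zeros $td$ gives $\langle u^k,d\rangle\le0$. In the plane, these facts force $\hat u=-d$. Therefore $\langle u^k,p^k\rangle\le-\|p^k\|/2$ eventually. The claim now follows from
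$$0\le\langle u^k,x^k\rangle=\langle u^k,p^k\rangle+o(\rho_k).$$

Divide $\langle u^k-H(y),x^k-y\rangle\ge0$ by $\rho_k$ and pass to the limit. We obtain $\langle H(y),v\rangle\le0$, and hence $\langle H(y),y-tv\rangle\ge0$, for all $y$ and all $t\ge0$. Taking $y=tv-\epsilon H(tv)$ and letting $\epsilon\downarrow0$ shows that $tv\in Z$. The projection inequality then gives $\langle v^k,v\rangle\le0$, which contradicts $v^k\to v$. □

## 4 The Lower Bound

A rotation of unit speed and radius $T$ can be sustained by errors of order $1/T$. At distance $R$ from the origin, we therefore need a radius somewhat larger than $R^\alpha$. Rotations of different periods in the same plane violate monotonicity. We compensate for this violation using two additional coordinates.

It is enough to prescribe the function along the iterates. The following lemma uses the correspondence of Minty (1962) between monotone sets and nonexpansive maps.

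**Lemma 4.1** *Let $0\le\alpha<\beta$. Suppose that the pairs $(y^k,v^k)$, together with $(0,0)$, form a monotone set, that $\{v^k\}$ is bounded, that $\|y^k\|\to\infty$, and that*
$$\|y^{k+1}-y^k+v^{k+1}\|+\|v^{k+1}-v^k\|\le C\|y^k\|^{-\beta}. \tag{4}$$
*Put $x^k=y^k+v^k$. Then there is a firmly nonexpansive $H$ with $H(0)=0$ and $H(x^k)=v^k$, and $\{x^k\}$ is $\alpha$-admissible with $\lambda_k\equiv1$.*

**Proof** On a monotone set, $y+v\mapsto y-v$ is well defined and nonexpansive. By the theorem of Kirszbraun (1934), it has a nonexpansive extension $U$ to $\mathbb R^n$. Let $H=(I-U)/2$. Then $\|H^{1,x^k}(x^{k+1})\|$ is at most the left side of (4), which is $o((1+\|x^k\|)^{-\alpha})$. □

The two additional coordinates will follow a von Koch curve. The next estimate is classical (see Assouad 1983), and we include its short proof.

**Lemma 4.2** *For each $h\in(1/2,1)$, there is a continuous $\Gamma:\mathbb R\to\mathbb C$ with $\Gamma(t+1)=\Gamma(t)+1$ and $|\Gamma(t)-\Gamma(t')|\ge c|t-t'|^h$ for all $t,t'$.*

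**Proof** Let $\Delta$ be an isosceles triangle with base $[0,1]$, apex $\zeta$ and legs of length $2^{-h}$. Put $f_0(z)=\zeta\bar z$ and $f_1(z)=\zeta+(1-\zeta)\bar z$. The triangles $f_0(\Delta)$ and $f_1(\Delta)$ have vertices $0,\zeta,4^{-h}$ and $\zeta,1,1-4^{-h}$, respectively. They lie in $\Delta$ and meet only at $\zeta$.

The contraction principle gives a continuous curve $\Gamma:[0,1]\to\Delta$ from $0$ to $1$ with $\Gamma(t/2)=f_0(\Gamma(t))$ and $\Gamma((1+t)/2)=f_1(\Gamma(t))$. Since $0\notin f_1(\Delta)$, scaling gives $|\Gamma(t)|\ge ct^h$. Similarly, $|1-\Gamma(t)|\ge c(1-t)^h$.

If two triangles meet only at a common vertex $v$, then points $a$ and $b$ chosen one from each satisfy $|a-b|\ge c(|a-v|+|b-v|)$. This proves the estimate for $0\le t\le1/2\le t'\le1$. Self-similarity extends it to all of $[0,1]$.

Extend $\Gamma$ by the stated translation rule. The same argument, applied to $\Delta$ and $\Delta+1$, handles adjacent unit intervals. In the remaining case, $|t-t'|\ge1$ and the real parts differ by at least $|t-t'|/3$. □

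**Lemma 4.3** *Let $\beta,\delta\in(0,1)$ and $h\in(1/2,1)$. There are continuous functions $z,g:[1,\infty)\to\mathbb R^2$ such that*
$$\|z(R)\|\asymp R,\qquad \|g(R)\|\le CR^{-\beta},\qquad \langle z(R),g(R)\rangle\ge0,$$
*and, whenever $R\le R'$,*
$$\langle z(R')-z(R),\,g(R')-g(R)\rangle\ge cR'R^{-\beta-\delta}(1-R/R')^{2h}. \tag{5}$$

**Proof** Let $p=(1+\beta+\delta)/\delta>2$, and define $F(z)=z_1^{2-p}z_2^p$ on the open positive quadrant. Its Hessian at $\mathbf 1=(1,1)$ has positive diagonal and determinant $p(p-2)>0$. Rescaling the coordinates shows that the Hessian is positive definite everywhere.

Write $(1+(1-\delta)i)\Gamma(\ln R)=\chi_1+i\chi_2$, and set
$$z(R)=(e^{\chi_1},e^{\chi_2}),\qquad g(R)=\nabla F(z(R)).$$
Since $\Gamma(t)-t$ is bounded, we have $z_1\asymp R$, $z_2\asymp R^{1-\delta}$ and $F(z)\asymp R^{1-\beta-\delta}$. The first three assertions follow, because $\nabla F=F\cdot((2-p)/z_1,\,p/z_2)$.

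Let $z=z(R)$, $z'=z(R')$ and $\xi=(z_1'/z_1,\,z_2'/z_2)$. By convexity, the left side of (5) is at least
$$F(z')-F(z)-\langle\nabla F(z),z'-z\rangle=F(z)D(\xi),$$
where $D(\xi)=F(\xi)-1-\langle\nabla F(\mathbf 1),\xi-\mathbf 1\rangle$. The convex function $D$ has a nondegenerate minimum of zero at $\mathbf 1$, so
$$D(\xi)\ge c\min(\|\xi-\mathbf 1\|^2,\|\xi-\mathbf 1\|).$$

Since $\xi_1\asymp R'/R$, this gives $D(\xi)\ge cR'/R$ once $R'/R$ exceeds a suitable constant. Below that constant, $\xi$ lies in a fixed compact subset of the open quadrant. There Lemma 4.2 gives
$$\|\xi-\mathbf 1\|\ge c(\ln(R'/R))^h\ge c(1-R/R')^h.$$
In both cases $D(\xi)\ge c(R'/R)(1-R/R')^{2h}$, which proves (5). □

The exponent $2h<2$ in (5) matters in dimension four, where only one plane is available and its period must change gradually. This use of a fractal arc is in the spirit of Whitney (1935).

**Proof of Theorem 3.1, part 1** Fix $\beta\in(\alpha,a_m)$.

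*The case $m=1$.* Since $\beta<1/2$, we can choose $h\in(1/2,1)$ and $\delta>0$ with $2h\beta+\beta+\delta<1$. Let $R_0$ be large. For $R\ge R_0$, $T=R^\beta$ and $\phi\in\mathbb R$, consider the pairs
$$y=\big(z(R),\,Te^{i\phi}\big),\qquad v=\big(g(R),\,(i+1/T)e^{i\phi}\big).$$
Each satisfies $\langle y,v\rangle\ge1$ and $1\le\|v\|\le C$.

Take two such pairs with $R\le R'$, and put $\tau=T'-T$ and $\psi=\phi'-\phi$. The rotating components contribute
$$2-\Big(\frac T{T'}+\frac{T'}T\Big)\cos\psi-\tau\sin\psi \tag{6}$$
to $\langle y-y',v-v'\rangle$. For $T\ge2$, we have $0\le T'/T-T/T'\le\tau$, so $(T/T'+T'/T)^2\le4+\tau^2$. Also $\tau\le(R')^\beta(1-R/R')$. Hence (6) is at least
$$2-\sqrt{4+2\tau^2}\ge-2\min(\tau,\tau^2)\ge-2\tau^{2h}\ge-2(R')^{2h\beta}(1-R/R')^{2h}.$$
Since $2h\beta<1-\beta-\delta$, the contribution (5) outweighs this for large $R_0$. The pairs, together with $(0,0)$, therefore form a monotone set.

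Choose $R_0=r_0<r_1<\cdots\to\infty$ so finely spaced that $z$, $g$ and $T$ each change by at most $r_k^{-\beta}$ in step $k$. This is possible by uniform continuity on compact intervals. Let $\phi_{k+1}=\phi_k-r_k^{-\beta}$, and let $(y^k,v^k)$ be the pair with parameters $(r_k,\phi_k)$.

The rotating component of $y^{k+1}-y^k$ is $-ie^{i\phi_k}+O(r_k^{-\beta})$. Those of $v^k$ and $v^{k+1}$ are both $ie^{i\phi_k}+O(r_k^{-\beta})$. Since $\|y^k\|\asymp r_k$, condition (4) holds, and Lemma 4.1 applies.

*The case $m\ge2$.* Fix any $h\in(1/2,1)$. By the definition of $a_m$, there are $q>1$ and $\delta\in(0,1)$ with
$$q\beta+(\beta+\delta)q^{1-m}<1. \tag{7}$$
Put $R_j=R_0^{q^j}$ and $T_j=R_{j+1}^\beta$, with $R_0$ large enough that $R_{j+1}\ge2R_j$ for all $j$. We use $m$ planes in cyclic order. Consider all pairs
$$y=(z(R),w_0,\dots,w_{m-1}),\qquad v=(g(R),\nu_0,\dots,\nu_{m-1})$$
in $\mathbb R^2\times\mathbb C^m$ such that, for each $l$, either $w_l=\nu_l=0$ or there is an index $j\equiv l\pmod m$ with
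$$R\in[R_j,R_{j+1}],\qquad \nu_l=iw_l/T_j,\qquad |\nu_l|\le1.$$
Each pair satisfies $\langle y,v\rangle\ge0$. Also $\|y\|\asymp R$, because $q\beta<1$.

Compare two such pairs. Plane $l$ contributes zero to $\langle y-y',v-v'\rangle$ if either pair vanishes there or if both use the same index $j$. Otherwise, label the pairs so that their indices satisfy $j'\ge j+m$. The contribution of this plane is then at least $-2T_{j'}=-2R_{j'}^{q\beta}$. Moreover,
$$R'\ge R_{j'},\qquad R\le R_{j'-m+1}=R_{j'}^{q^{1-m}}\le R_{j'}/2.$$
So the contribution (5) is at least $cR_{j'}^{1-(\beta+\delta)q^{1-m}}$. By (7), this exceeds $2mT_{j'}$ when $R_0$ is large. Each plane thus cancels at most a fraction $1/m$ of (5), and the set is monotone.

A plane using index $j$ is moved according to
$$w=T_jAe^{i\phi},\qquad \nu=iAe^{i\phi},\qquad 0\le A\le1.$$
At each step, $\phi$ decreases by $1/T_j$ and the amplitude $A$ changes by at most $T_j^{-2}$. The contribution of this plane to the left side of (4) is $O(1/T_j)$. This is $O(R^{-\beta})$ because $R\le R_{j+1}$.

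Start at $R=R_0$, with amplitude one in plane $0$ and zero elsewhere. For $j=0,1,\dots$, carry out three phases, each having finitely many steps:

1. Increase $R$ from $R_j$ to $R_{j+1}$, changing $z$ and $g$ by at most $R^{-\beta}$ per step.
2. Hold $R=R_{j+1}$ and raise the amplitude for index $j+1$ from zero to one.
3. Hold $R=R_{j+1}$ and lower the amplitude for index $j$ from one to zero.

Indices $j$ and $j+1$ use different planes because $m\ge2$. Some amplitude equals one at every step, so $1\le\|v^k\|\le C$. Condition (4) holds, and Lemma 4.1 completes the proof. □

In both constructions, $\|v^0\|\to1$ as $R_0\to\infty$. Given $\mu<1$, we can therefore arrange that $\theta(x^k)>\mu\theta(x^0)$ for all $k$. Such a run never passes the improvement test in the outer algorithm of Billups (1996).

## 5 The Upper Bound

Let $n=2m+2$. It suffices to prove safety for $a_m<\alpha<1$. Suppose that such an $\alpha$ is not safe, and fix sequences satisfying (2).

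We show that the iterates must contain a rotation at every large distance from the origin. Monotonicity forces suitable rotations with different periods to be nearly orthogonal. Counting them will give more than $n$ independent directions.

For a periodic function, $E$ denotes the mean over one period. For a function of two time variables, it denotes the mean over both variables independently.

**Lemma 5.1** *There is a unit vector $d$ with the following property. For every large integer $s$, with $R=e^s$, there are functions $x,u,\tilde x:\mathbb R\to\mathbb R^n$ of a common period $\Lambda\ge cR^{1+\alpha}$ such that:*

1. *Each pair $(x(t),u(t))$ is one of the pairs $(x^k,u^k)$, and $\|x(t)\|\le4R$.*
2. *The variation of $u$ per period is at most $CR$. The distributional derivative of $\tilde x$ is $-u+\mu$, where the measure $\mu$ has total variation at most $CR$ per period.*
3. *$E\langle x,u\rangle+E\|x-\tilde x\|\le CR^{1-\alpha}$.*
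4. *$\|Eu\|+E|\langle u,d\rangle|\le CR^{-\alpha}$.*

**Proof** Let $N=\lfloor R^{1+\alpha}/2\rfloor$, and let $b$ be the first index with $\|x^b\|\ge3R$. If $\|x^{k+1}\|\ge2R$, then $\|x^k\|\ge2R-1$, so $\|e^k\|\le R^{-\alpha}$ and $\|x^k\|\ge\|x^{k+1}\|-R^{-\alpha}$. For large $R$, backward induction shows that $b>2N$ and
$$2R\le\|x^k\|\le4R,\qquad \|e^k\|\le R^{-\alpha}\qquad(b-2N\le k\le b).$$
Summing (3) with $z=0$ gives
$$\sum_{k=b-2N}^{b-1}\left(2\gamma_k\langle x^{k+1},u^{k+1}\rangle+\gamma_k^2\|u^{k+1}\|^2\right)\le CR^2. \tag{8}$$
Hence some index $a\in(b-2N,b-N]$ satisfies
$$2\langle x^a,u^a\rangle+\|u^a\|^2\le CR^{1-\alpha}. \tag{9}$$

Monotonicity gives $\langle u^{k+1}-u^k,\,e^k-\gamma_ku^{k+1}\rangle\ge0$. Since $\gamma_k\ge1$, this implies
$$\|u^{k+1}\|^2+\tfrac12\|u^{k+1}-u^k\|^2\le\|u^k\|^2+2\|e^k\|^2.$$
Summing and using (9), we obtain $\sum_{k=a}^{b-1}\|u^{k+1}-u^k\|^2\le CR^{1-\alpha}$. By the Cauchy–Schwarz inequality, $\sum_{k=a}^{b-1}\|u^{k+1}-u^k\|\le CR$.

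Put $t_a=0$, $t_{k+1}=t_k+\gamma_k$ and $\Lambda=t_b\ge N$. For $a\le k<b$ and $t\in(t_k,t_{k+1}]$, define
$$x(t)=x^{k+1},\qquad u(t)=u^{k+1},\qquad \tilde x(t)=x^{k+1}+(t_{k+1}-t)u^{k+1},$$
and extend periodically. The jumps of $\tilde x$ are the errors $e^k$ for $a<k<b$, together with one jump of size $O(R)$ where the period closes. The closing jump of $u$ is no larger than the sum of its other jumps. This proves items 1 and 2.

Item 3 follows on dividing (8) by $\Lambda$, since $\|u^{k+1}\|\le\|u^{k+1}\|^2$. Integrating the derivative of $\tilde x$ over a period gives $\|Eu\|\le CR/\Lambda$.

Finally, let $d$ be an accumulation point of $x^a/\|x^a\|$ as $s\to\infty$. For fixed $k$, divide $\langle x^a-x^k,u^a-u^k\rangle\ge0$ by $\|x^a\|$ and use (9). The limit is $\langle u^k,d\rangle\le0$. Thus $E|\langle u,d\rangle|=|\langle Eu,d\rangle|$, which proves item 4. □

We call $s$ the *scale* of these functions.

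**Lemma 5.2** *Let $(x,u)$ and $(x',u')$ have scales $s\le s'$, and put*
$$Q(t,t')=\langle x(t),u'(t')\rangle+\langle u(t),x'(t')\rangle.$$
*Then $E|Q|\le Ce^{s'-\alpha s}$.*

**Proof** Let $P(t,t')=\langle x(t),u(t)\rangle+\langle x'(t'),u'(t')\rangle$. Monotonicity gives $P\ge0$ and $Q\le P$, so $|Q|\le2P-Q$. By Lemma 5.1, both $EP$ and $|EQ|=|\langle Ex,Eu'\rangle+\langle Eu,Ex'\rangle|$ are at most $Ce^{s'-\alpha s}$. □

We next use three classical facts about Fourier series (Zygmund 1959, Chapters II, III and X). They apply componentwise, with constants independent of the period. Let $J\ge2$.

- The projection onto any set of consecutive harmonics in $[-J,J]$ is convolution with a modulated Dirichlet kernel, whose mean absolute value is at most $C\ln J$.
- If $f$ has variation $V$ per period, its $J$th partial sum satisfies $E\|f-S_Jf\|\le CV(\ln J)/J$. This follows from the preceding bound and Jackson's theorem in $L^1$.
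- A trigonometric polynomial with angular frequencies in $[-\Omega,\Omega]$ satisfies Bernstein's inequality $E\|\dot f\|\le C\Omega E\|f\|$.

**Lemma 5.3** *At every large scale $s$, there are a number $T_s$ and a convolution operator $\Pi$, whose kernel has mean absolute value at most $Cs$, such that $w=\Pi x$ and $\nu=\Pi u$ satisfy*
$$E\|\nu\|\ge cs^{-2},\qquad E\|w-iT_s\nu\|\le\frac Cs\,T_s\,E\|\nu\|, \tag{10}$$
*and $cs^{-2}e^{\alpha s}\le T_s\le Cs^3e^s$.*

**Proof** Let $R=e^s$ and $J=\lceil s^2R\rceil$. We have $E\|u-S_Ju\|\le C/s$ and $\|Eu\|\le CR^{-\alpha}$, while $E\|u\|\ge1$.

Split the harmonics $1,\dots,J$ into $O(s^2)$ bands by cutting at the powers of $1+1/s$. Since $u$ is real, $S_Ju-Eu$ is twice the real part of the sum of its band projections. Some band therefore has a projection $\Pi$ with $E\|\Pi u\|\ge cs^{-2}$. If $\omega$ is its lowest angular frequency, the band lies in $[\omega,(1+1/s)\omega]$, and
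$$0<\omega\le2\pi J/\Lambda\le Cs^2R^{-\alpha}.$$

Let $f=\Pi\tilde x$. Then $\dot f=-\nu+\Pi\mu$ and $E\|\Pi\mu\|\le CsR^{-\alpha}$. Bernstein's inequality, applied to $e^{-i\omega t}f$, gives
$$E\|\dot f-i\omega f\|\le C(\omega/s)E\|f\|.$$
For large $s$, it follows that $\omega E\|f\|\le2E\|\dot f\|\le4E\|\nu\|$. Now write
$$\nu+i\omega w=\Pi\mu-(\dot f-i\omega f)+i\omega\Pi(x-\tilde x).$$
This yields
$$E\|\nu+i\omega w\|\le CsR^{-\alpha}+\frac CsE\|\nu\|+Cs^3R^{1-2\alpha}\le\frac CsE\|\nu\|,$$
where the last step uses $\alpha>1/2$.

Setting $T_s=1/\omega$ proves (10) and the lower bound on $T_s$. The upper bound follows from $T_sE\|\nu\|\le2E\|w\|\le CsR$. □

Fix $\alpha'\in(a_m,\alpha)$ and write $\ell(s)=\ln T_s$. By Lemma 5.3, there is an integer $s_0$ such that
$$\tfrac12(\alpha+\alpha')s\le\ell(s)\le2s\qquad(s\ge s_0). \tag{11}$$
We call a collection of numbers *separated* if any two of its members differ by at least one.

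**Definition 5.4** *A scale $s\ge s_0$ is* visible *from a real number $\sigma$ if*
$$\sigma-1\le s\le4^m\sigma\qquad\text{and}\qquad s-\ell(s)\le\alpha'\sigma.$$

By (11), $s-\ell(s)\le s/2$. Hence every scale in $[\sigma-1,2\alpha'\sigma]$ is visible from $\sigma$. Note that $2\alpha'>1$.

**Lemma 5.5** *For large $\sigma$, there are no $m+1$ scales visible from $\sigma$ whose values of $\ell$ are separated.*

**Proof** Suppose there are. Each scale supplies two triples, $(w,\nu,T_s)$ and $(\bar w,\bar\nu,-T_s)$. The second comes from the conjugate kernel. Each of these $2m+2$ triples $(w,\nu,T)$ satisfies
$$E\|w-iT\nu\|\le C\sigma^{-1}|T|\,E\|\nu\|,\qquad E\|\nu\|\ge c\sigma^{-2}.$$

Take two distinct triples, with scales $s\le s'$. Either $T$ and $T'$ have opposite signs, or their absolute values differ by a factor of at least $e$. In both cases $|T-T'|\ge(|T|+|T'|)/3$.

Convolve the function $Q$ of Lemma 5.2 with the first kernel in $t$ and with the conjugate of the second kernel in $t'$. We obtain
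$$E\big|\langle w(t),\nu'(t')\rangle+\langle\nu(t),w'(t')\rangle\big|\le C\sigma^2e^{s'-\alpha s}.$$
Replacing $w$ by $iT\nu$ and $w'$ by $iT'\nu'$ gives
$$|T-T'|\,E|\langle\nu(t),\nu'(t')\rangle|\le C\sigma^2e^{s'-\alpha s}+\frac C\sigma(|T|+|T'|)\,E\|\nu\|\,E\|\nu'\|.$$
Visibility gives $|T'|\ge e^{s'-\alpha'\sigma}$ and $s\ge\sigma-1$. Consequently,
$$\frac{E|\langle\nu(t),\nu'(t')\rangle|}{E\|\nu\|\,E\|\nu'\|}\le C\sigma^6e^{-(\alpha-\alpha')\sigma}+\frac C\sigma. \tag{12}$$
Item 4 of Lemma 5.1 also gives
$$\frac{E|\langle\nu,d\rangle|}{E\|\nu\|}\le C\sigma^3e^{-\alpha\sigma}. \tag{13}$$

For each triple, independently choose a time with probability density proportional to $\|\nu(t)\|$, and form the unit vector $\nu(t)/\|\nu(t)\|$. Together with $d$, this gives $2m+3$ unit vectors in $\mathbb C^n$. By (12) and (13), the expected sum of the absolute values of their pairwise inner products is less than one for large $\sigma$.

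For some choice of times, their Gram matrix is therefore strictly diagonally dominant, and the vectors are linearly independent. This is impossible because $n=2m+2$. □

Call a scale $s>s_0$ a *jump* if $\ell(s)\ge\ell(r)+1$ for all scales $r$ with $s_0\le r<s$.

**Lemma 5.6** *There are infinitely many jumps $s_1<s_2<\cdots$, and $\ell(s_j)\ge\alpha's_{j+1}$ for large $j$.*

**Proof** Let $y$ be large. By (11), every scale with $\ell(s)\in[y,2y]$ lies in $[y/2,4y]$. This interval is covered by a bounded number of intervals $[\sigma,2\alpha'\sigma]$ with $\sigma\ge y/2$. By Lemma 5.5, there is an integer $K$, independent of $y$, such that $\ell$ takes at most $K$ separated values in $[y,2y]$.

Let $M(s)=\max_{s_0\le r\le s}\ell(r)$. Except at a jump, $M$ increases by less than one. If $M$ rose from a large value $y$ to at least $y+2K$ without a jump, it would take a value in each interval $[y+2l,y+2l+1)$, $0\le l\le K$. These would be $K+1$ separated values of $\ell$ in $[y,2y]$, which is impossible.

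Since $M\to\infty$, there are infinitely many jumps. For large $j$, the same observation gives
$$\tfrac12(\alpha+\alpha')(s_{j+1}-1)\le M(s_{j+1}-1)<\ell(s_j)+2K.$$
The conclusion follows because $\alpha>\alpha'$. □

**Proof of Theorem 3.1, part 2** Since $\alpha'>a_m$, there is an $\epsilon\in(0,1)$ such that
$$q+q^{-(m-1+\epsilon)}\ge1/\alpha'\qquad\text{for all }q\ge1. \tag{14}$$
Indeed, this follows by continuity for $q\in[1,2]$, and it is automatic for $q\ge2$.

Put $q_j=s_{j+1}/s_j$. For large $j$, Lemma 5.6 and (11) give $q_j\le4$. Define
$$I_j=\big[\,s_jq_j^{-(m-1+\epsilon)},\ s_j\big).$$
If $\sigma\in I_j$, then $\sigma<s_j\le4^m\sigma$. Moreover, by Lemma 5.6 and (14),
$$s_j-\ell(s_j)\le s_j(1-\alpha'q_j)\le\alpha's_jq_j^{-(m-1+\epsilon)}\le\alpha'\sigma.$$
Thus $s_j$ is visible from every point of $I_j$.

Suppose that a large $\sigma$ belongs to $m$ of these intervals. The corresponding $m$ jumps are visible from $\sigma$, and so is the smaller scale $\lfloor\sigma\rfloor$. By the definition of a jump, these $m+1$ scales have separated values of $\ell$. This contradicts Lemma 5.5.

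Every large $\sigma$ therefore belongs to at most $m-1$ of the intervals. Integrating with respect to $d\sigma/\sigma$, we find that for a fixed large $j_0$ and every $J\ge j_0$,
$$(m-1+\epsilon)\ln\frac{s_{J+1}}{s_{j_0}}=\sum_{j=j_0}^J\int_{I_j}\frac{d\sigma}\sigma\le(m-1)\ln s_J.$$
This is false for large $J$, so $\alpha$ is safe. □

## 6 Scope and Open Cases

The argument in Section 5 uses only the relations in Lemma 2.3 and the monotonicity of the pairs $(x^k,u^k)$ together with $(0,0)$. It therefore applies to any set-valued monotone operator with a zero, with $H(x^k)$ replaced by the element selected in the stopping test. In particular, it covers a solvable monotone mixed complementarity problem written as $0\in f(x)+N_{\mathrm B}(x)$, where $N_{\mathrm B}$ is the normal cone to the box.

The counterexamples concern what the stopping rule permits. We choose both the errors and the null sequence $\{\eta_k\}$, and we do not claim that a particular inner solver generates those errors. The functions in Section 4 are Lipschitz, but we have not shown them to be semismooth.

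Two questions remain. First, we do not know whether the endpoint $a_m$ is itself safe in $\mathbb R^{2m+2}$. Second, in odd dimensions other than one and five, we have only the bounds $0\le\alpha_3\le1/2$ and $a_m\le\alpha_{2m+3}\le a_{m+1}$.
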